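# Bounding the mHG p-value by Grouping Ranked Lists

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The minimum hyper-geometric (mHG) score measures the enrichment of 1's at the top of a ranked binary list. Eden's thesis shows that, for a uniformly drawn list with $B\ge 1$ ones, the p-value of an attainable score $p$ lies between $p$ and $Bp$. Its proof constructs auxiliary thresholds, uses monotonicity of the hyper-geometric distribution, and applies a lemma on tail probabilities at a fixed cutoff. In this study we prove the full theorem without these three ingredients. We group the lists by the number of 1's above their optimal cutoff, and observe that the probability of a group is at most the score of one of its own members.

We also obtain the following: (i) the factor $B$ may be replaced by the number of 0's, when that number is positive; (ii) the same proof gives bounds for the partition-limited score and, with a larger factor, for the multi-dimensional score; (iii) for each fixed $B$, no smaller factor is valid for all list lengths and all attainable scores.

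## 2 Abbreviations

- HGT, hyper-geometric tail;
- mHG, minimum hyper-geometric.

## 3 Introduction

### 3.1 Background

Suppose that $N$ DNA sequences are ranked by a measurement, and that $B$ of them contain a given motif. Each cutoff in the ranking defines a hyper-geometric test for enrichment of the motif above that cutoff. The mHG score is the smallest of the resulting tail probabilities. Since the cutoff is chosen after seeing the data, the score needs a multiple testing correction. This leads to the following task:

*Bound the probability that a randomly ranked list has an mHG score of at most $p$.*

A union bound over cutoffs gives $Np$. The main theorem of Eden's thesis [1, Theorem 7.1] improves this to $Bp$, and gives the lower bound $p$ when $p$ is attainable. The thesis work was published jointly with Lipson, Yogev and Yakhini [2].

Several related approaches have been studied. Wagner [3] reviews the mHG bounds and develops bounds for the XL-mHG test, which restricts the admissible cutoffs. Leibovich and Yakhini [4] treat the mutual enrichment of two rankings, and use monotonicity of hyper-geometric tails to reduce multiple counting. A continuous relative of mHG is the exact Berk–Jones statistic [5, 6]. It is defined as a minimum of p-values, one per order statistic, so the analogous bound is an immediate Bonferroni inequality.

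### 3.2 Challenges in bounding the mHG p-value

The factor $B$ is plausible because only cutoffs that immediately follow a 1 can improve the score. However, these cutoffs vary from list to list. The proof in [1] passes from them to $B$ fixed cutoffs, and so must address three challenges:

(c1) Defining $B$ thresholds that do not depend on the list, and establishing that they exist.

(c2) Showing that a list with score at most $p$ also has a tail probability of at most $p$ at one of these thresholds.

(c3) Showing that, at a fixed threshold, the tail probability is at most $p$ with probability at most $p$.

### 3.3 Each group of lists supplies its own bound

We avoid (c1)–(c3) by using the following observation:

*Among lists with the same number of 1's above their optimal cutoffs, consider the one whose cutoff is deepest. Its score is the probability of an event that contains all of them.*

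Thus every list keeps its own cutoff, and no tail probability has to be evaluated at a new one.

### 3.4 Overview

The Methods (Section 4) contain the definitions and the complete proof. The Results (Section 5) give an example, extend the argument to other scores, and compare it with the proof in [1]. The Appendix shows that the factor $B$ is optimal. Section 4 does not depend on any other part of the paper or on any cited result.

## 4 Materials and Methods

### 4.1 The mHG score

Fix integers $1\le B\le N$. Let $\Lambda$ be the set of vectors in $\{0,1\}^N$ with exactly $B$ ones, equipped with the uniform distribution. Write $b_n(\lambda)=\lambda_1+\dots+\lambda_n$ for the number of 1's in the top $n$ positions, and define the tail event

$$T(n,b)=\{\mu\in\Lambda : b_n(\mu)\ge b\}.$$

Its probability is, by definition, the hyper-geometric tail $\mathrm{HGT}(b;N,B,n)$. The score of $\lambda$ is

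$$\mathrm{mHG}(\lambda)=\min_{1\le n\le N}\ \mathrm{Prob}\big(T(n,b_n(\lambda))\big). \tag{1}$$

The term $n=N$ equals 1, so for $N\ge2$ it may be omitted, as in [1, Equation 3]. The *cutoff* of $\lambda$ is the smallest $n$ that achieves the minimum.

A number $p$ is *attainable* if $p=\mathrm{Prob}(T(n,b_n(\lambda_0)))$ for some $n$ and some $\lambda_0\in\Lambda$. In particular, every mHG score is attainable.

### 4.2 Bounding the p-value of the mHG score

**Theorem 4.1** (Eden [1, Theorem 7.1]). *For every attainable $p$,*

$$p\ \le\ \mathrm{Prob}(\mathrm{mHG}(\lambda)\le p)\ \le\ Bp. \tag{2}$$

*The upper bound holds for every $p\ge0$.*

**Proof:** *Upper bound.* We may assume $p<1$. Group the vectors with score at most $p$ by the number $b$ of 1's above their cutoff. Since $b=0$ gives the score 1, there are at most $B$ groups.

In a given group, let $\lambda^*$ be a member with the largest cutoff, $n$. Every member has $b$ ones above its own cutoff, and hence at least $b$ ones in the top $n$ positions. Therefore

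$$\mathrm{Prob}(\text{group})\ \le\ \mathrm{Prob}(T(n,b))\ =\ \mathrm{mHG}(\lambda^*)\ \le\ p .$$

Summing over the groups gives $Bp$.

*Lower bound.* Write $p=\mathrm{Prob}(T(n,b))$. If $\lambda\in T(n,b)$, then $T(n,b_n(\lambda))\subseteq T(n,b)$, so $\mathrm{mHG}(\lambda)\le p$ by (1). Thus the event $\{\mathrm{mHG}\le p\}$ contains $T(n,b)$, which has probability $p$. $\diamondsuit$

## 5 Results

### 5.1 Proof of principle

Take $N=6$, $B=2$ and $p=6/15$. Eight of the 15 vectors in $\Lambda$ have score at most $p$, and they form two groups.

| $b$ | Members (cutoff in parentheses) | $\lambda^*$ | Event containing the group | $\mathrm{mHG}(\lambda^*)$ |
|---|---|---|---|---|
| 1 | 100100 (1), 100010 (1), 100001 (1) | 100100 | $T(1,1)$ | $5/15$ |
| 2 | 110000 (2), 101000 (3), 011000 (3), 010100 (4), 001100 (4) | 010100 | $T(4,2)$ | $6/15$ |

Table 1: The groups in the proof of Theorem 4.1. Their probabilities are $3/15$ and $5/15$, and each is bounded by the entry in the last column. The p-value $8/15$ lies between $p=6/15$ and $Bp=12/15$.

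### 5.2 Lists with few 0's

When most entries are 1's, it is better to group by the number of 0's.

**Theorem 5.1** *Let $W=N-B$, and assume $B,W\ge1$. For every $p\ge 0$,*

$$\mathrm{Prob}(\mathrm{mHG}(\lambda)\le p)\le \min(B,W)\,p .$$

**Proof:** By Theorem 4.1 it suffices to prove the bound $Wp$, and we may assume $p<1$. Group the vectors with score at most $p$ by the number $w$ of 0's above their cutoff. Since $T(n,n-W)=\Lambda$, the value $w=W$ gives the score 1. Hence there are at most $W$ groups.

In a given group, let $\lambda^*$ be a member with the *smallest* cutoff, $n$. Every member has at most $w$ zeros in the top $n$ positions. The group therefore lies in $T(n,n-w)$, whose probability is $\mathrm{mHG}(\lambda^*)\le p$. $\diamondsuit$

### 5.3 Partition-limited mHG score

For a fixed nonempty set $C\subseteq\{1,\dots,N\}$, let $\mathrm{mHG}_C$ be the minimum in (1) taken over $n\in C$. This covers the first two variations in [1, Section 4.4]. Bounds of the following type for XL-mHG appear in [3].

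**Theorem 5.2** *For every $p\ge0$,*

$$\mathrm{Prob}(\mathrm{mHG}_C(\lambda)\le p)\le \min(B,\max C)\,p .$$

*If $p$ is attainable at some $n\in C$, this probability is at least $p$.*

**Proof:** Repeat the proof of Theorem 4.1 with all cutoffs taken in $C$. For $p<1$, the index $b$ of a group satisfies $1\le b\le\min(B,\max C)$. $\diamondsuit$

### 5.4 Multi-dimensional mHG score

Following [1, Section 4.3], let $\lambda$ be uniform over the vectors in $\{0,1,\dots,k\}^N$ with exactly $B_j\ge1$ copies of each label $j=1,\dots,k$. Let $b_n(\lambda)\in\mathbb Z^k$ list the counts of these labels in the top $n$ positions. Read the inequality defining $T(n,b)$ coordinate by coordinate. Equation (1) then defines the multi-mHG score, and attainability is defined as before.

**Theorem 5.3** *For every $p\ge0$,*

$$\mathrm{Prob}(\text{multi-mHG}(\lambda)\le p)\le\Big(\prod_{j=1}^k(B_j+1)-1\Big)\,p .$$

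*If $p$ is attainable, this probability is at least $p$.*

**Proof:** Each coordinate of $b_n(\lambda)$ is non-decreasing in $n$, so the proof of Theorem 4.1 applies with $b$ a vector. For $p<1$, the groups are indexed by nonzero integer vectors with $0\le b_j\le B_j$. There are $\prod_j(B_j+1)-1$ such vectors. $\diamondsuit$

### 5.5 Comparison to other methods

The closest earlier argument is the proof in [1, Section 7.1]. For each $i\le B$, it defines $n_i$ as the largest rank at which every vector with at least $i$ ones above that rank has a tail probability of at most $p$. It then proceeds as shown in Table 2.

| Step | Proof in [1] | Proof in Section 4.2 |
|---|---|---|
| (c1) | Defines the $n_i$ and derives their existence from monotonicity of the distribution | Uses only the cutoffs of the vectors themselves |
| (c2) | Compares each optimal cutoff with some $n_i$, and bounds the tail of the vector at $n_i$ | Uses only that a longer prefix has at least as many 1's |
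| (c3) | Applies a separate lemma on the distribution of a tail probability | The required probability is $\mathrm{mHG}(\lambda^*)$ by definition |
| Conclusion | Sums over $B$ events | Sums over at most $B$ groups |

Table 2: The two proofs of the upper bound.

Dispensing with (c3) does more than shorten the proof, because that statement is false for the multi-dimensional score. Take $N=3$, $B_1=B_2=1$ and $n=1$. A vector that starts with either 1 or 2 has tail probability $1/3$ at this cutoff. The tail probability is therefore at most $1/3$ with probability $2/3$. The proof in [1] would have to be modified in this setting, whereas ours applies unchanged.

We note which ideas are borrowed. Indexing $B$ events by the number of 1's above the optimal cutoff is due to [1]. Choosing an extreme member of a set is the familiar device for showing that a discrete p-value is valid (see [7, Section 3.3] for that fact). The inclusion in our lower bound is also standard. Our contribution is to apply the extremal choice directly to the groups, so that one step does the work of (c1)–(c3).

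## 6 Discussion

### 6.1 Addressing the three challenges

Challenges (c1)–(c3) arise from reducing the mHG test to tests at fixed cutoffs. The reduction is unnecessary. An mHG score is already the probability of a tail event, and tail events with the same $b$ are nested. Neither the formula for the hyper-geometric distribution nor the uniformity of the measure is used in Section 4.2. Theorem 4.1 therefore holds for any distribution on $\Lambda$, provided that the tails in (1) are computed under that distribution.

### 6.2 Concluding remarks

The factor $B$ counts the possible groups. The Appendix shows that, under the uniform distribution, this count cannot be replaced by a smaller factor that depends on $B$ alone. For particular values of $N$, $B$ and $p$ the bound can still be loose, and the exact p-value can then be computed by the dynamic program of [1, Section 4.2].

## 7 Appendix I - Supplementary material

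### 7.1 The factor $B$ is optimal

We return to the binary, uniform setting of Section 4.1.

**Theorem 7.1** *Fix $B\ge1$. There are attainable values $p=p_N$, defined for all large $N$, such that*

$$\frac{\mathrm{Prob}(\mathrm{mHG}(\lambda)\le p)}{p}\longrightarrow B\qquad\text{as } N\to\infty .$$

**Proof:** Generate $\lambda$ by placing $B$ distinguishable 1's in distinct random positions. Any $b$ specified 1's all fall in the top $n$ positions with probability at most $(n/N)^b$. Hence

$$\mathrm{Prob}(T(n,b))\le\binom Bb\Big(\frac nN\Big)^b. \tag{3}$$

Let $r=\lfloor\sqrt N\rfloor$ and $p=\mathrm{Prob}(T(r,1))$. For large $N$ some vector has exactly one 1 in the top $r$ positions, so $p$ is attainable. Since $r/N\le p\le Br/N$, we have $p\to0$ and $Np\to\infty$. For $1\le b\le B$, set

$$r_b=\Big\lfloor N\Big(p\Big/\binom Bb\Big)^{1/b}\Big\rfloor,\qquad m=\max_b r_b .$$

Then $m/N\to0$, and $r_b\ge\lfloor Np/\binom Bb\rfloor\to\infty$. Consequently $\binom Bb(r_b/N)^b\sim p$.

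By (3), $\mathrm{Prob}(T(r_b,b))\le p$. As in the proof of the lower bound in Theorem 4.1, every vector in $T(r_b,b)$ therefore has score at most $p$.

Let $D_b\subseteq T(r_b,b)$ consist of the vectors with $b$ ones in the top $r_b$ positions and the other $B-b$ ones after position $m$. The sets $D_1,\dots,D_B$ are disjoint, because $b_m(\lambda)=b$ on $D_b$. Moreover,

$$\mathrm{Prob}(D_b)=\frac{\binom{r_b}{b}\binom{N-m}{B-b}}{\binom NB}\sim\binom Bb\Big(\frac{r_b}N\Big)^b\sim p .$$

Summing over $b$ gives $\mathrm{Prob}(\mathrm{mHG}(\lambda)\le p)\ge(B-o(1))\,p$. Theorem 4.1 supplies the matching upper bound. $\diamondsuit$
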